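# On the Capacity of the Oversampled Phase Noise Channel with Frequency Drift and the Limits of Sample Combining

Claude

*Autonomous unpublished manuscript*

## Abstract

Barletta and Rini bound the capacity of the oversampled Wiener phase noise (OWPN) channel by combining the $L$ samples of a symbol coherently or non-coherently, and ask which combining is optimal in general. We determine how much can be gained over these receivers, both on the OWPN channel and on its extension to a drifting oscillator with white, random-walk and random-run frequency noise of variances $\sigma_1^2,\sigma_2^2,\sigma_3^2$. For this discrete-time model, our capacity bounds agree up to a universal additive constant and a universal factor in the power $P$. The factor is not needed when $\sigma_3=0$.

Drift has three notable effects when $L\ge P^2$. (i) Under random-walk noise alone, with $P^3\le\sigma_2^2\le P^4$, the capacity obeys the quartic law $\frac12\log(P^4/\sigma_2^2)+O(1)$. (ii) In that regime, a receiver that reduces each symbol to one quadratic form attains at most half of the capacity plus a constant, even if it knows the oscillator state at the start of each symbol. (iii) Under random-run noise alone, with $\sigma_3^2=P^{\beta}$, the capacity pre-log jumps from $1/2$ to $0$ as $\beta$ crosses $5$.

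## I. Introduction

When an oscillator decorrelates within a symbol, the receiver must take many samples per symbol and decide how to merge them. Barletta and Rini [1] study this question on the OWPN channel, letting both the oversampling factor and the frequency noise variance scale with the power. They analyze two rules: adding the samples, and adding their squared moduli. They suggest that a simple rule bridging the two may be optimal in the remaining regimes. Their converse grants the input amplitude a rate $\frac12\log(1+P)$ however strong the phase noise is, so it cannot show where the gain from better combining ends.

This paper locates that limit. It depends strongly on an assumption built into the OWPN model, namely that the carrier frequency does not wander. We therefore use the standard three-state oscillator model [7], which contains the OWPN model. If the frequency performs a random walk, every quadratic combining rule can lose half of the capacity. If the rate of change of the frequency performs a random walk, there is a threshold beyond which non-coherent combining has the optimal pre-log, however many samples fall in one coherence time.

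### Literature Review

- *Oversampled phase noise channels.* For a fixed Wiener phase noise variance, the pre-log $3/4$ was shown to be achievable by Ghozlan and Kramer [2], and converses appear in [3], [4]. For $L=1$, the capacity is known to within a constant [5]. The closest work is [1], summarized in Sec. III. Coherent summation over short runs followed by energy summation is the double filtering of Foschini, Greenstein and Vannucci [6].

- *Wandering tones.* Accumulating local statistics along candidate frequency tracks is an established detection method [8], [9]. Our receiver applies it to double-filtered blocks. Our contribution is its analysis as an amplitude estimator.

- *Hidden paths and directed polymers.* Detection of a random path in noise is studied in [10], [11]. Kim and Lamacraft [12] treat path inference as a planted directed polymer. They argue heuristically for a fourth-power time scale in one dimension and anticipate a transition for transient walks; see also [13]. The fourth-power law for the unplanted polymer is the subject of [14], and the two-replica second moment method appears in [15]. These works suggest the exponents found here, but they do not concern channel capacity.

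### Contributions

- **Capacity upper bound:** Using the I-MMSE relation, we bound the information carried by the amplitude of any bounded random signal in Gaussian noise through the relative entropy between signal plus noise and noise alone (Lem. 1). We then estimate this relative entropy for the drifting oscillator (Th. 1).

- **Limit of quadratic combining:** We bound the rate of all receivers that keep one quadratic form per symbol (Th. 2). This class contains both amplitude statistics of [1] and every double filter between them.

- **Capacity lower bound:** We match the upper bound, up to the two universal constants, with a receiver that sums over frequency tracks (Th. 3).

- **Generalized degrees of freedom (GDoF):** We obtain the GDoF everywhere outside one critical surface, across which it can be discontinuous (Cor. 2). The OWPN region is a special case.

### Organization

Sec. II defines the channel and Sec. III recalls the results of [1]. Secs. IV and V contain the upper and lower bounds. Sec. VI derives the GDoF and Sec. VII concludes. The longer proofs are in the appendices.

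### Notation

Logarithms are natural, $[x]^+=\max\{x,0\}$, and $x/0=\infty$ for $x>0$. The constants implied by $O(1)$ and $\lesssim$ are universal. We write $\mathsf h$ for differential entropy, $\mathrm{KL}$ for relative entropy, and $\circ$ for the entrywise product. For a sequence, $(\nabla\gamma)_n=\gamma_n-\gamma_{n-1}$.

## II. System Model

### A. The Channel

The output samples are

$$Y_n=X_{\lceil n/L\rceil}e^{j\Theta_n}+W_n,\qquad 1\le n\le ML,$$

with $W_n\sim\mathcal{CN}(0,2)$. The phase $\Theta_n$, frequency $\Omega_n$ and drift rate $\Xi_n$ obey

$$\Xi_n=\Xi_{n-1}+\zeta_{3,n},\qquad \Omega_n=\Omega_{n-1}+\Xi_n+\zeta_{2,n},\qquad \Theta_n=\Theta_{n-1}+\Omega_n+\zeta_{1,n}.\tag{1}$$

Here $\Xi_0=\Omega_0=0$, $\Theta_0$ is uniform on $[0,2\pi)$, and

$$\zeta_{m,n}\sim\mathcal N(0,v_m),\qquad v_m=\sigma_m^2/L^{2m-1}.$$

The variables $\Theta_0$, $\zeta_{m,n}$ and $W_n$ are independent of each other and of the input. The OWPN channel is the case $\sigma_2=\sigma_3=0$. As in [1], pulses are rectangular and fading within a sample is not modeled.

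Equivalently, $\Theta_n=\Theta_0+\sum_{m=1}^3\Theta_n^{(m)}$, where $\nabla^m\Theta^{(m)}=\zeta_m$ and $\Theta^{(m)}_n=0$ for $n\le0$. Component $m$ accumulates a variance of order $\sigma_m^2t^{2m-1}$ over $t$ symbol times, so its coherence time is $\sigma_m^{-2/(2m-1)}$.

Put $A_k=\sqrt L|X_k|$ and $\Phi_k=\angle X_k$. Let $\mathbf U_k$ be the unit vector with entries $L^{-1/2}e^{j\Theta_n}$ for $(k-1)L<n\le kL$. Then

$$\mathbf Y_k=A_ke^{j\Phi_k}\mathbf U_k+\mathbf W_k .$$

### B. Capacity and Rate Functions

Following [1], the capacity $\mathcal C$ is the limit of $\sup M^{-1}I(X_1^M;\mathbf Y_1^M)$ subject to $M^{-1}\sum_k\mathsf EA_k^2\le P$. Our upper bounds hold for the limit superior and our lower bounds for the limit inferior.

For a symbol energy $s>0$, define

$$\nu_0(s)=\min\Big\{s,\frac{s^2}{\sigma_1^2},\frac{s^4}{\sigma_2^2}\Big\},\qquad \nu_{\rm tr}(s)=\nu_0(s)\,1\{s^4\nu_0(s)\ge\sigma_3^2\},\qquad \nu_{\rm nc}(s)=\min\Big\{s,\frac{s^2}{L}\Big\}.$$

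Let $\nu=\max\{\nu_{\rm tr},\nu_{\rm nc}\}$ and $R_0(s)=\frac12\log(1+\nu(s))$, with $R_0(0)=0$. Let $R_\parallel$ be the least concave majorant of $R_0$ on $[0,\infty)$. All these functions are nondecreasing. Finally, let

$$R_\angle(P)=\frac12\log\Big(1+\frac1\varepsilon\Big),\qquad \varepsilon=\frac1P+\sum_{m=1}^3\bigg[\Big(\frac{\sigma_m^2}{P^{2m-1}}\Big)^{\frac1{2m}}+\frac{\sigma_m^2}{L^{2m-1}}\bigg].\tag{2}$$

The following heuristic explains $\nu_{\rm tr}$. During a time $T$ the carrier occupies a band $B\approx1/T+\sigma_1^2+\sigma_2T^{1/2}+\sigma_3T^{3/2}$, and an energy detector sees it if $s^2T\ge B$. The first three terms require $T\ge1/\nu_0(s)$, while the last requires $T\le s^4/\sigma_3^2$. Thus $\nu_{\rm tr}$ counts how many times per symbol the carrier can be found.

## III. Known Results

For the OWPN channel with $L=\lfloor P^\alpha\rfloor$ and $\sigma_1^2=P^\beta$, let $D=\lim_{P\to\infty}\mathcal C/\log P$. The converse of [1] can be written as

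$$D\le\frac12+\frac12\Big[\min\Big\{1,\frac{1-\beta}2,\alpha-\beta\Big\}\Big]^+.\tag{3}$$

Non-coherent combining gives the amplitude a pre-log of $\frac12[\min\{1,2-\alpha\}]^+$. The lower bounds of [1] meet (3) when $\beta\le-1$, and when $\alpha\le1$ and $\beta\ge2\alpha-1$. A comparison with i.i.d. uniform phase noise, also reported in [1], covers $\beta>\alpha$. Frequency drift is not considered there. Our proofs do not depend on these results.

## IV. Capacity Upper Bounds

### A. Preliminaries

**Proposition 1 [16, Th. 1].** *Let $p_\theta(y)$, $\theta\in[\theta_0,\theta_1]$, be a smooth family of densities with Fisher information $J(\theta)$. For any input law on this interval, the mutual information is at most $\log\big(1+\frac12\int_{\theta_0}^{\theta_1}\sqrt{J(\theta)}\,d\theta\big)$.*

Indeed, the mutual information is at most $\log\int\sup_\theta p_\theta\,dy$. Moreover, $2\sup_\theta p_\theta\le p_{\theta_0}+p_{\theta_1}+\int|\partial_\theta p_\theta|\,d\theta$ and $\int|\partial_\theta p_\theta|\,dy\le\sqrt{J(\theta)}$.

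In [1], the I-MMSE relation is applied to the phase. The next lemma applies it to the amplitude.

**Lemma 1 (Amplitude Information and Detectability).** *Let $U\in\mathbb R^d$ be bounded, $W$ standard normal and $A\in[0,\sqrt s]$, all independent. Put $\mathcal K(s)=\mathrm{KL}(P_{\sqrt sU+W}\|P_W)$. Then*

$$I(A;AU+W)\le\log\Big(1+\sqrt{\mathcal K(2s)/2}\Big).$$

*Proof.* Let $p_a$ be the density of $Y=aU+W$. Let $\hat U(y)$ and $\Sigma(y)$ be the conditional mean and covariance of $U$ given $Y=y$, and put $q(a^2)=\mathsf E\|\hat U\|^2$. The I-MMSE relation [17] and the formula for the derivative of the MMSE [18] state that

$$\mathcal K'=q/2,\qquad q'=\mathsf E\operatorname{tr}\Sigma^2\ge0 .$$

Direct differentiation gives $\partial_ap_a=-\operatorname{div}(p_a\hat U)$. It also shows that $\hat U$ has Jacobian $a\Sigma$ and that $-\log p_a$ has Hessian $I-a^2\Sigma$.

For a vector field $u$ and a density $p=e^{-V}$, two integrations by parts give

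$$\int\frac{(\operatorname{div}(pu))^2}{p}=\int p\sum_{i,l}\big(\partial_iu_l\,\partial_lu_i+u_iu_l\,\partial_i\partial_lV\big).$$

This applies to $u=\hat U$, which is bounded together with its derivatives. Hence

$$J(a)=\mathsf E\big[a^2\operatorname{tr}\Sigma^2+\|\hat U\|^2-a^2\hat U^{\mathsf T}\Sigma\hat U\big]\le a^2q'(a^2)+q(a^2)\le\frac{d}{da}\big(a\,q(a^2)\big).$$

By the Cauchy–Schwarz inequality and the monotonicity of $q$,

$$\Big(\int_0^{\sqrt s}\sqrt{J(a)}\,da\Big)^2\le s\,q(s)\le\int_s^{2s}q\le2\mathcal K(2s).$$

Prop. 1 completes the proof. ∎

Let $\Gamma=(\Theta_{kL},\Omega_{kL},\Xi_{kL})_{k\ge0}$ be the oscillator states at all symbol boundaries.

**Lemma 2 (Detectability of a Drifting Carrier).** *There is a universal $c_1\ge1$ such that, for all $k$ and $s>0$,*

$$\mathsf E\,\mathrm{KL}\big(P_{\sqrt s\mathbf U_k+\mathbf W_k|\Gamma}\,\big\|\,P_{\mathbf W_k}\big)\lesssim1+\nu(c_1s).$$

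The proof is in App. A.

### B. Main Result

**Theorem 1 (Capacity Upper Bound).** *There is a universal constant $c$ such that, for all $P>0$, $L\ge1$ and $\sigma_1,\sigma_2,\sigma_3\ge0$,*

$$\mathcal C\le R_\parallel(cP)+R_\angle(P)+c.$$

*Proof.* A rotation of $X_k$ can be undone by rotating $\mathbf Y_k$. By concavity of mutual information, we may therefore take the $\Phi_k$ i.i.d. uniform and independent of $A_1^M$. Write

$$I(X_1^M;\mathbf Y_1^M)=I(A_1^M;\mathbf Y_1^M)+I(\Phi_1^M;\mathbf Y_1^M|A_1^M).\tag{4}$$

• *Rate of the amplitude channel:* Reveal $\Phi_1^M$ and $\Gamma$. Given $\Gamma$, the $\mathbf U_k$ are independent by the Markov property, so

$$I(A_1^M;\mathbf Y_1^M)\le\sum_kI(A_k;A_k\mathbf U_k+\mathbf W_k|\Gamma).$$

Let $I_k=\lfloor A_k^2/P\rfloor+1$. Then $A_k^2\le PI_k$, $M^{-1}\sum_k\mathsf EI_k\le2$, and $H(I_k)\le\log(e\,\mathsf EI_k)$. Apply Lem. 1 given $(I_k,\Gamma)$, then Jensen's inequality over $\Gamma$, then Lem. 2. The $k$-th term is at most

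$$H(I_k)+\mathsf ER_0(2c_1PI_k)+O(1).$$

Its average over $k$ is at most $R_\parallel(4c_1P)+O(1)$.

• *Rate of the phase channel:* As in [1], [4], we use Fisher information. The increments $\Psi_k=\Phi_k-\Phi_{k-1}$ modulo $2\pi$, with $\Phi_0=0$, are i.i.d. uniform. Hence the second term of (4) is at most

$$\sum_kI\big(\Psi_k;\mathbf Y_1^M\,\big|\,A_1^M,(\Psi_i)_{i\ne k}\big).$$

After the known rotations are removed, $\Psi_k=\psi$ adds $\psi$ to the phase of every sample after $n_0=(k-1)L$.

Fix $m$ with $v_m>0$ and an integer $1\le w\le L$. Let $\gamma_n=\chi((n-n_0)/w)$, where $\chi$ is a fixed smooth monotone function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $\|\nabla^m\gamma\|^2\lesssim w^{1-2m}$.

Reveal $\Theta_0$, the other two phase components, and $\Theta^{(m)}+\psi\gamma$. The last sequence has Fisher information at most $\|\nabla^m\gamma\|^2/v_m$ about $\psi$. Given these data, the outputs depend on $\psi$ only through the phases $\psi(1-\gamma_n)$ of $w-1$ samples of symbol $k$. This adds at most $(w-1)A_k^2/L$. With $p=P/L$, Prop. 1 and Jensen's inequality bound the phase rate by

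$$\frac12\log\Big(1+p(w-1)+\frac1{v_mw^{2m-1}}\Big)+O(1).\tag{5}$$

Alternatively, reveal the whole phase noise process and apply Prop. 1 to each $\Phi_k$, with $J=A_k^2$. This gives the bound $\frac12\log(1+P)+O(1)$.

Taking $w=1$ in (5) gives $\frac12\log(1+1/v_m)+O(1)$. Next let $x=(pv_m)^{-1/(2m)}$, so that $px=(P^{2m-1}/\sigma_m^2)^{1/(2m)}$. If $x\le L$, then $w=\lceil x\rceil$ gives $\frac12\log(1+px)+O(1)$. If $x>L$, the same bound holds because $px>P$.

Thus the phase rate is at most $\frac12\log(1+1/\varepsilon')+O(1)$ for each nonzero summand $\varepsilon'$ of $\varepsilon$. The largest summand is at least $\varepsilon/7$, which gives $R_\angle(P)+O(1)$. ∎

### C. Quadratic Combining

A *quadratic combiner* replaces $\mathbf Y_k$ by $S_k=\mathbf Y_k^{\mathsf H}Q_k\mathbf Y_k$, where $Q_k\neq0$ is Hermitian. We allow $Q_k$ to be any function of the oscillator history up to time $(k-1)L$, so it may be tuned to the exact frequency at the start of the symbol. Non-coherent combining, coherent combining and double filtering correspond to the identity matrix, the all-ones matrix, and block-diagonal matrices of all-ones blocks.

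**Theorem 2 (Quadratic Combining Upper Bound).** *Let $\sigma_2>0$, and let $\mathcal O$ denote the entire oscillator path. For every quadratic combiner and every input meeting the power constraint,*

$$\frac1MI(X_1^M;S_1^M,\mathcal O)\le\frac12\log\Big(1+\frac{P^2}L+\frac{P^2}{\sigma_2}\Big)+O(1).$$

The proof is in App. B.

## V. Capacity Lower Bound

Let $F=\begin{pmatrix}1&1\\0&1\end{pmatrix}$. By (1), for every integer $K\ge1$,

$$\begin{pmatrix}\Omega_{n+K}\\K\Xi_{n+K}\end{pmatrix}=F\begin{pmatrix}\Omega_n\\K\Xi_n\end{pmatrix}+V,\qquad \mathsf E\|V\|^2\le v_2K+2v_3K^3,\tag{6}$$

where $V$ depends only on the innovations at times $n+1,\dots,n+K$.

Put $\delta^2=v_2L+v_3L^3$. Let $G_k\in\mathbb Z^2$ be the entrywise floor of $(\Omega_{kL},L\Xi_{kL})/\delta$, with $G_k=0$ if $\delta=0$. This coarse description of the state is enough to start a frequency tracker.

**Lemma 3 (Amplitude Estimation along Frequency Tracks).** *There is a universal $c_2\ge1$ such that, if $A_k$ is uniform on $[\sqrt s/2,\sqrt s]$ and independent of $\Phi_k$, then*

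$$I(A_k;\mathbf Y_k,G_{k-1})\ge R_0(s/c_2)-O(1).$$

The proof is in App. C.

**Theorem 3 (Capacity Lower Bound).** *There is a universal constant $c$ such that, for all $P>0$, $L\ge1$ and $\sigma_1,\sigma_2,\sigma_3\ge0$,*

$$\mathcal C\ge R_\parallel(P/c)+R_\angle(P)-c.$$

*Proof.* Choose numbers $u_k\ge0$ with average at most $P/(2c_2)$, and set $s_k=P/2+c_2u_k$. Let all $A_k$ and $\Phi_k$ be independent, with $A_k$ uniform on $[\sqrt{s_k}/2,\sqrt{s_k}]$ and $\Phi_k$ uniform on $[0,2\pi)$. The power constraint holds. We bound the two terms of (4).

• *Rate of the amplitude channel:* By (6), the integer vector $G_k-FG_{k-1}$ has second moment $O(1)$, and hence entropy $O(1)$. Since $G_0=0$, we have $H(G_0^M)\lesssim M$. Independence of the amplitudes and Lem. 3 give

$$\frac1MI(A_1^M;\mathbf Y_1^M)\ge\frac1M\sum_kI(A_k;\mathbf Y_k,G_{k-1})-\frac{H(G_0^M)}M\ge\frac1M\sum_kR_0(u_k)-O(1).$$

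Time-sharing between two values of $u_k$ yields $R_\parallel(P/(2c_2))-O(1)$ as $M\to\infty$.

• *Rate of the phase channel:* The second term of (4) equals $\sum_kI(\Phi_k;\mathbf Y_1^M|A_1^M,\Phi_1^{k-1})$. We degrade the output in two steps.

First, since $A_k^2\ge P/8$ is known, the receiver can scale the outputs and add noise so that every sample has signal energy $p=P/(8L)$ and noise variance $2$. Second, it multiplies sample $n$ by $e^{j(\omega_1n+\omega_2n(n+1)/2)}$, with $\omega_1,\omega_2$ independent and uniform on $[0,2\pi)$, and then forgets $\omega_1,\omega_2$.

The resulting phase $\bar\Theta_n$ follows (1) from a uniform initial state on the three-dimensional torus. This law is invariant under (1), so $\tilde Y_n=\sqrt p\,e^{j\bar\Theta_n}+W_n$ is stationary.

Fix $1\le w\le L$ and let $n_0=(k-1)L$. Knowing $\Phi_1^{k-1}$, the receiver has $\tilde Y_1^{n_0}$ and $\mathbf Y'=e^{j\Phi_k}\tilde Y_{n_0+1}^{n_0+w}$. The $k$-th term is therefore at least

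$$\mathsf h(\mathbf Y'|\bar\Theta)-\mathsf h(\tilde Y_{n_0+1}^{n_0+w}|\tilde Y_1^{n_0}).$$

The first entropy is $w\,\mathsf h(W_1)+I(\Phi_k;\sqrt{pw}\,e^{j\Phi_k}+W_1)$. This mutual information is at least $\frac12\log(pw)-O(1)$, because the angular error is at most $\pi|W_1|/\sqrt{pw}$. By stationarity, the second entropy tends to $w(\mathsf h(W_1)+\iota)$ as $k\to\infty$, where $\iota=\lim_n n^{-1}I(\bar\Theta_1^n;\tilde Y_1^n)$. So the phase rate is at least

$$\tfrac12\log(pw)-w\iota-O(1).\tag{7}$$

To bound $\iota$, let $\mathbf T=(\Theta_i-\Theta_0)_{i\le n}$ and $\mathbf Z=\sqrt p\,\mathbf T+\mathbf N$, with $\mathbf N$ an independent standard normal vector. Adjoin to $\tilde Y_1^n$ both $\mathbf Z$ and the triple $(\Theta_0,\omega_1,\omega_2)$ rounded to multiples of $n^{-3}$. These data carry at most $I(\mathbf T;\mathbf Z)+O(\log n)$ nats about $\bar\Theta_1^n$. Given them, compare $\tilde Y_1^n$ with the Gaussian law centered at the signal built from $\mathsf E[\mathbf T|\mathbf Z]$ and the rounded triple. Since $|e^{jx}-e^{jy}|\le|x-y|$,

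$$I(\bar\Theta_1^n;\tilde Y_1^n)\le I(\mathbf T;\mathbf Z)+\frac p2\,\mathsf E\big\|\mathbf T-\mathsf E[\mathbf T|\mathbf Z]\big\|^2+o(n).$$

If $\lambda_i$ are the eigenvalues of $p\operatorname{Cov}(\mathbf T)$, the two terms on the right are $\frac12\sum_i\log(1+\lambda_i)$ and $\frac12\sum_i\lambda_i/(1+\lambda_i)$. The second is at most the first, and at most $n/2$.

The map $\nabla^3$ has determinant one. From its fourth entry on, $\nabla^3\mathbf Z$ is stationary Gaussian with spectral density $d^6+p\sum_mv_md^{6-2m}$, where $d=2|\sin(\omega/2)|$. The Kolmogorov–Szegő entropy formula and $\int_0^\pi\log d\,d\omega=0$ give

$$\iota\le\eta+\min\{\eta,\tfrac12\},\qquad \eta=\frac1{2\pi}\int_0^\pi\log\Big(1+\sum_m\frac{pv_m}{d^{2m}}\Big)d\omega .$$

Using $d\ge2\omega/\pi$ and the subadditivity of $\log(1+\cdot)$, we obtain

$$\eta\lesssim\sum_m(pv_m)^{1/(2m)}\lesssim p\varepsilon,\qquad \eta\le\frac12\log\Big(1+p\sum_mv_m\Big)+O(1).$$

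If $\eta\le1$, take $w=\min\{L,\lfloor1/\eta\rfloor\}$. Then $w\iota\le2$ and $1/(pw)\le8/P+2\eta/p\lesssim\varepsilon$.

If $\eta>1$, take $w=1$. Then (7) is at least $-\frac12\log(1/p+\sum_mv_m)-O(1)$, and $1/p<\eta/p\lesssim\varepsilon$.

In both cases the phase rate is at least $\frac12\log(1/\varepsilon)-O(1)$. Being nonnegative, it is at least $R_\angle(P)-O(1)$. ∎

## VI. Generalized Degrees of Freedom Region

### A. Consequences of the Bounds

**Corollary 1 (Constant Gap).** *If $\sigma_3=0$, then for all $P,L,\sigma_1,\sigma_2$,*

$$\mathcal C=\frac12\log\bigg(1+\frac{P^2}{P+\min\{L,\ \sigma_1^2+\sigma_2^2/P^2\}}\bigg)+R_\angle(P)+O(1).$$

*In particular, let $\sigma_1=\sigma_3=0$, $L\ge P^2$ and $P^3\le\sigma_2^2\le P^4$. Then $\mathcal C=\frac12\log(P^4/\sigma_2^2)+O(1)$, and no quadratic combiner exceeds the rate $\mathcal C/2+O(1)$.*

*Proof.* When $\sigma_3=0$, we have $\nu(xs)\le x^4\nu(s)$ for $x\ge1$. Thus $R_0(s)\le R_0(P)+2s/P$ for all $s$, which gives $R_\parallel(cP)\le R_0(P)+2c$. Also $R_\parallel(P/c)\ge R_0(P)-2\log c$ for $c\ge1$. The fraction in the display is within a universal factor of $\nu(P)$. In the particular case, $\varepsilon\ge1$, so $R_\angle(P)=O(1)$, and Th. 2 gives the last claim. ∎

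**Corollary 2 (GDoF Region).** *Let $L=\lfloor P^\alpha\rfloor$ with $\alpha\ge0$, and $\sigma_m^2=P^{\beta_m}$, where $\beta_m=-\infty$ stands for $\sigma_m=0$. Put $t=\min\{1,2-\beta_1,4-\beta_2\}$ and assume $\beta_3\ne4+t$. Then $D=D_\parallel+D_\angle$, where*

$$D_\parallel=\frac12\max\Big\{0,\ \min\{1,2-\alpha\},\ t\cdot1\{\beta_3<4+t\}\Big\},$$

$$D_\angle=\frac12\Big[\min_{1\le m\le3}\min\Big\{1,\ \frac{2m-1-\beta_m}{2m},\ (2m-1)\alpha-\beta_m\Big\}\Big]^+ .$$

*Proof.* The value of $D_\angle$ is read from (2). Fix $\theta>0$ and let $s_0=P^{1+\theta}$. Since $R_0$ is nondecreasing and $R_0(s)\le\frac12\log(1+s)$, we have $R_0(s)\le R_0(s_0)+\frac{s}{2s_0}\log(1+s_0)$ for all $s$. Hence

$$R_0(P/c)\le R_\parallel(P/c)\le R_\parallel(cP)\le R_0(P^{1+\theta})+o(1).$$

For small $\theta$ and large $P$, the indicator in $\nu_{\rm tr}$ equals $1\{\beta_3<4+t\}$ throughout $[P/c,P^{1+\theta}]$. On this interval $\nu_0$ and $\nu_{\rm nc}$ vary by at most a factor $(cP^\theta)^4$. Divide by $\log P$, and let $P\to\infty$ and then $\theta\to0$. ∎

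### B. Discussion

*Remark 1.* The coherence time does not determine how much can be gained over non-coherent combining. Take $\alpha\ge2$, where that receiver has pre-log zero. Let a single noise component be present, with coherence time $P^{-\kappa}$, that is, $\beta_m=(2m-1)\kappa$. Cor. 2 gives:

| Frequency noise | Limit of $D$ as $\kappa\uparrow1$ | $D$ for $\kappa>1$ |
|---|---|---|
| White ($m=1$) | $1/2$ | $[1-\kappa/2]^+$ |
| Random-walk ($m=2$) | $1/2$ | $[2-3\kappa/2]^+$ |
| Random-run ($m=3$) | $1/2$ | $0$ |

For $\kappa>1$, quadratic combiners attain at most half of the value in the second row. The third row is discontinuous. For random-run noise with $\kappa>1$, non-coherent combining is in fact GDoF-optimal for every $\alpha$, although a coherence time contains $P^{\alpha-\kappa}$ samples.

*Remark 2.* For the OWPN channel, Cor. 2 reduces to

$$D=\frac12\big[\min\{1,\,2-\min\{\alpha,\beta\}\}\big]^++\frac12\Big[\min\Big\{1,\frac{1-\beta}2,\alpha-\beta\Big\}\Big]^+ .$$

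So (3) is tight exactly when $\min\{\alpha,\beta\}\le1$. The partial characterization in [1] lists $D=[1-\alpha/2]^+$ for all $\alpha,\beta\ge1$. That entry needs the further condition $\beta\ge\min\{\alpha,2\}$. For example, $D=1/2$ at $(\alpha,\beta)=(2,1)$.

## VII. Conclusion

We have determined the capacity of the oversampled channel with three-state phase noise up to a universal additive constant and a universal factor in power. Random-walk frequency noise produces a quartic law, of which quadratic combining attains at most half. Random-run noise produces a threshold beyond which no receiver improves on the pre-log of non-coherent combining. We have not optimized the constants or determined the GDoF on the critical surface.

## Appendix A: Proof of Lem. 2

Define

$$\tau(t)=\min\{t,\ \sigma_1^{-2},\ \sigma_2^{-1}t^{-1/2},\ \sigma_3^{-1}t^{-3/2}\},\qquad \Lambda(T)=\frac1L\sum_{1\le r\le LT}\tau(r/L).$$

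For a block of consecutive samples, let $\mathcal G$ be the sigma-field generated by $\Theta_0$ and all $\Theta_n^{(m)}$ with $n$ outside the block.

**Lemma 4 (Conditional Coherence).** *For a block of $K$ samples,*

$$\frac1{L^2}\sum_{n,n'\text{ in the block}}\Big|\mathsf E\big[e^{j(\Theta_n-\Theta_{n'})}\,\big|\,\mathcal G\big]\Big|\lesssim\frac K{L^2}+\Lambda(K/L).$$

*Proof.* Let $r(n)\ge1$ be the distance from $n$ to the nearest integer outside the block. By symmetry, consider pairs with $r(n')\le r(n)=r$. Put $w=\min\{|n-n'|,r\}$.

Let $\gamma$ be a sequence supported in the block. The variable $\sum_i(\nabla^m\gamma)_i\zeta_{m,i}$ has covariance $v_m\gamma_l$ with $\Theta_l^{(m)}$, so it is independent of $\mathcal G$. The Cauchy–Schwarz inequality gives

$$\operatorname{Var}\big(\Theta_n^{(m)}-\Theta_{n'}^{(m)}\,\big|\,\mathcal G\big)\ge\frac{v_m(\gamma_n-\gamma_{n'})^2}{\|\nabla^m\gamma\|^2}.$$

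Fix a smooth $\psi$ that vanishes outside $(-1,1)$, with $\psi(0)=1$ and $\psi(x)\le1-x$ on $[0,1]$. For $n'\ne n$, take $\gamma_i=\psi(\pm(i-n)/\ell)$, with the sign of $n'-n$. Use $\ell=w$ for $m=1$ and $\ell=r$ for $m=2,3$. Then $\gamma$ is supported in the block, $\gamma_n-\gamma_{n'}\ge w/\ell$, and $\|\nabla^m\gamma\|^2\lesssim\ell^{1-2m}$.

Given $\mathcal G$, the three components are independent and Gaussian. So the summand for $(n,n')$ is at most

$$\phi_r(w)=\exp\big(-c_0(v_1w+v_2w^2r+v_3w^2r^3)\big)$$

for a universal $c_0>0$.

At most $2r$ indices $n'$ have $r(n')\le r$. For fixed $n$, their total contribution is at most

$$2\sum_{w=0}^{r-1}\phi_r(w)+2r\phi_r(r)\le4\sum_{w=0}^{r-1}\phi_r(w)\lesssim1+\min\Big\{r,\frac1{v_1},\frac1{\sqrt{v_2r}},\frac1{\sqrt{v_3r^3}}\Big\}=1+L\tau(r/L).$$

Each value of $r$ occurs for at most two indices $n$. Summing over $n$ proves the lemma. ∎

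We also need a version of the classical John–Nirenberg inequality.

**Lemma 5.** *Let $T_0=0,T_1,\dots,T_K$ be adapted to a filtration $(\mathcal F_n)$. Suppose that $|T_n-T_{n-1}|\le\frac1{20}$ and $\mathsf E[|T_K-T_n|\,|\,\mathcal F_n]\le\frac1{20}$ for all $n$. Then $\mathsf E[e^{T_K}|\mathcal F_0]\le4$.*

*Proof.* Let $H<\infty$ be the maximum over $n$ of the essential supremum of $\mathsf E[e^{|T_K-T_n|}|\mathcal F_n]$. Fix $n$. Let $\mathcal A$ be the event that $|T_i-T_n|\ge1/5$ for some $i>n$. Let $t$ be the first such index, with $t=K$ off $\mathcal A$.

The hypothesis at times $n$ and $t$ gives $\mathsf E[|T_t-T_n|\,|\,\mathcal F_n]\le1/10$, so $\Pr[\mathcal A|\mathcal F_n]\le1/2$. On $\mathcal A$ we have $|T_t-T_n|\le1/4$. Conditioning on $\mathcal F_t$ yields $H\le e^{1/5}+\frac12e^{1/4}H$, and so $H\le4$. ∎

*Proof of Lem. 2.* Put $u=c_1s$. By convexity, the relative entropy is at most $s/2$. This suffices when $u\ge L$, since then $\nu(u)=u$. Assume now that $u<L$, so that $u^2/L\le\nu(u)<L$. Let $K=\lfloor L/\nu(u)\rfloor\ge1$. We claim that

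$$K/L^2+\Lambda(K/L)\le6/u^2.\tag{8}$$

The first term is at most $1/u^2$. For the second, the definition of $\tau$ gives

$$\Lambda(T)\le\min\{T^2,\ T/\sigma_1^2,\ 2\sqrt T/\sigma_2\}.\tag{9}$$

Let $T_*=1/\nu_0(u)=\max\{1/u,\sigma_1^2/u^2,\sigma_2^2/u^4\}$. Whichever entry attains this maximum, (9) gives $\Lambda(T_*)\le2/u^2$. If $u^4\nu_0(u)\ge\sigma_3^2$, then $K/L\le T_*$ and (8) follows. Otherwise $\sigma_3\sqrt{T_*}>u^2$. Since $\sum_{r>x}r^{-3/2}\le3/\sqrt x$ for $x>0$, we then have

$$\Lambda(\infty)\le\Lambda(T_*)+\frac3{\sigma_3\sqrt{T_*}}\le\frac5{u^2},$$

and (8) follows again.

Set aside the last $\min\{3,L\}$ samples of the symbol. In the chain rule for relative entropy, each contributes at most $s/(2L)\le1/2$. Split the other samples into at most $1+2\nu(u)$ blocks of length at most $K$.

For each block, $\Gamma$ is $\mathcal G$-measurable, because the state at time $n$ is determined by $\Theta_0$ and the three components at times $n-2,n-1,n$. Given $\mathcal G$, the outputs of the block are independent of the earlier outputs. By convexity, the block therefore contributes at most the expected relative entropy between its output law given $\mathcal G$ and pure noise.

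Number the samples of the block from $1$ to $K'\le K$. Take a second copy of the three phase components, conditionally independent given $\mathcal G$, with total phase $\Theta'$. Put

$$T_n=\frac sL\sum_{i=1}^n\cos(\Theta_i-\Theta_i').$$

The inequality $\mathrm{KL}\le\log(1+\chi^2)$ and a Gaussian integration bound the relative entropy of the block by $\log\mathsf E[e^{T_{K'}}|\mathcal G]$.

Let $\mathcal F_n$ be generated by $\mathcal G$ and the components of both copies up to sample $n$. Given $\mathcal F_n$, the copies are independent, and each is conditioned on its values outside the remaining block. Bound $(T_{K'}-T_n)^2$ by $(s/L)^2|\sum_{i>n}e^{j(\Theta_i-\Theta_i')}|^2$ and expand the square. Lem. 4 and (8) give

$$\mathsf E[(T_{K'}-T_n)^2|\mathcal F_n]\lesssim s^2/u^2=c_1^{-2},$$

with an implied constant that does not depend on $c_1$. Also $|T_n-T_{n-1}|\le s/L<1/c_1$. For a large enough universal $c_1$, Lem. 5 applies, so each block contributes at most $\log4$. ∎

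## Appendix B: Proof of Th. 2

The input is independent of $\mathcal O$, and given $\mathcal O$ the channel from $X_k$ to $S_k$ is memoryless. It is thus enough to bound $I(X_k;S_k|\mathcal O)$. Drop the index $k$, normalize $\|Q\|_F=1$, and set

$$\tilde S=S-2\operatorname{tr}Q=A^2\phi+2A\,\Re\{e^{-j\Phi}\mathbf U^{\mathsf H}Q\mathbf W\}+(\mathbf W^{\mathsf H}Q\mathbf W-2\operatorname{tr}Q),\qquad \phi=\mathbf U^{\mathsf H}Q\mathbf U.$$

Given $(X,\mathcal O)$, the variable $S$ is a weighted sum of independent variables of the form $|\mu_i+W_i|^2$, whose weights are the eigenvalues of $Q$. Each such variable has density at most $1/2$. The entropy power inequality gives $\mathsf h(\tilde S|X,\mathcal O)\ge\log2$.

Now condition on the oscillator history before the symbol, which fixes $Q$. Let $R=\mathsf E\,\mathbf U\mathbf U^{\mathsf H}$. By Lem. 4 with $K=L$, the tower property and (9), there is a deterministic $\lambda\lesssim1/L+1/\sigma_2$ such that $\mathbf u^{\mathsf H}R\mathbf u\le\lambda$ whenever all entries of $\mathbf u$ have modulus $L^{-1/2}$. Consequently

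$$\|R\|_F^2=\mathsf E\,\mathbf U^{\mathsf H}R\mathbf U\le\lambda,\qquad \mathsf E\|Q\mathbf U\|^2=\operatorname{tr}(Q^2R)\le\sqrt\lambda .$$

With an independent copy $(\mathbf U',\phi')$, and using $2\phi\phi'\le\phi^2+\phi'^2$,

$$(\mathsf E\phi^2)^2\le\big\|\mathsf E[\phi\,\mathbf U\mathbf U^{\mathsf H}]\big\|_F^2=\mathsf E\big[\phi\phi'|\mathbf U^{\mathsf H}\mathbf U'|^2\big]\le\mathsf E\big[\phi^2\,\mathbf U^{\mathsf H}R\mathbf U\big]\le\lambda\,\mathsf E\phi^2 .$$

Thus $\mathsf E\phi^2\le\lambda$. The last term of $\tilde S$ has mean zero and variance $4$. With $P_k=\mathsf EA^2$, we get

$$\mathsf E|\tilde S|\le P_k\sqrt\lambda+2\sqrt{P_k}\,\lambda^{1/4}+2\le3+2P_k\sqrt\lambda .$$

Finally, $\mathsf h(\tilde S|\mathcal O)\le\log(2e\,\mathsf E|\tilde S|)$. Hence $I(X_k;S_k|\mathcal O)\le1+\log(3+2P_k\sqrt\lambda)$, and Jensen's inequality over $k$ completes the proof. ∎

## Appendix C: Proof of Lem. 3

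We use two standard facts [19, Chs. 3 and 5].

- A 1-Lipschitz function $f$ of a standard normal vector satisfies $\operatorname{Var}f\le1$ and $\mathsf Ee^{\pm(f-\mathsf Ef)}\le e^{1/2}$.
- (Efron–Stein.) A function $S$ of independent variables satisfies $\operatorname{Var}S\le\sum_i\mathsf E(S-S^{(i)})^2$ whenever $S^{(i)}$ does not depend on the $i$-th variable.

Let $a_0=\sqrt s/2$. Suppose that a statistic $S$ has, given $A_k=a\in[a_0,2a_0]$, variance at most $v$ and a continuous mean $\mu(a)$ with slope at least $\kappa$. Clipping $S$ to the range of $\mu$ and inverting $\mu$ estimates $A_k$ with mean-square error at most $v/\kappa^2$. Therefore

$$I(A_k;S)\ge\frac12\log\frac{a_0^2\kappa^2}{2\pi e\,v}.\tag{10}$$

The statistic $\|\mathbf Y_k\|^2$ has mean $2L+a^2$ and variance $4L+4a^2$, so it gives $\frac12\log\nu_{\rm nc}(s)-O(1)$. Put $u=s/c_2$. Since mutual information is nonnegative, it remains to attain $\frac12\log\nu-O(1)$ when

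$$\nu:=\nu_{\rm tr}(u)>\max\{1,\nu_{\rm nc}(u)\}.$$

The implied constants below do not depend on $c_2$.

• *Choice of blocks:* Let $B=u^2/\nu$ and $b=B/L$. Since $\nu\le u$, the assumption gives $\nu\le B<L$. The definition of $\nu_{\rm tr}$ gives $\sigma_1^2\le B$, $\sigma_2^2\le B^2\nu$ and $\sigma_3^2\le B^2\nu^3$. Set

$$w=\lceil1/(4b)\rceil,\qquad g=\lfloor B/\nu\rfloor,\qquad K=wg,\qquad N=\lfloor\nu\rfloor .$$

Then $w\le1/b$ and $K\le L/\nu$. So the symbol begins with $N$ consecutive blocks of $K$ samples, each consisting of $g$ runs of $w$ samples. Moreover,

$$v_1\le b,\qquad v_2K\le b^2,\qquad v_3K^3\le b^2,\qquad \delta^2\le2b^2\nu^3.\tag{11}$$

Let $\mathcal E=sK/L$ and $\rho=\sqrt{2g+\mathcal E}-\sqrt{2g}$. From $g\ge B^2/(2u^2)$ we get $\mathcal E\ge sg/(4B)\ge c_2\sqrt g/6$. Hence

$$\rho\ge\frac{c_2/6}{2\sqrt{2+c_2/6}},\tag{12}$$

which can be made as large as needed by the choice of $c_2$.

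• *The statistic:* Let $\Pi$ be the orthogonal projection of $\mathbb C^K$ onto the vectors that are constant on each run. For $z=(z',z'')\in\mathbb R^2$, define the phase vector $\vartheta(z)$ by

$$\vartheta_\ell(z)=b\Big(z'\ell+z''\frac{\ell(\ell+1)}{2K}\Big),\qquad1\le\ell\le K.$$

With $\mathbf Y^{(i)}$ the outputs of block $i$, put

$$\xi_i(z)=\big\|\Pi\big(e^{-j\vartheta(z)}\circ\mathbf Y^{(i)}\big)\big\|-\sqrt{2g}.$$

Let $Z_i$ be the value of $(\Omega,K\Xi)/b$ just before block $i$. By (6) and (11), $Z_{i+1}=FZ_i+V_i$ with $\mathsf E\|V_i\|^2\le3$. From $G_{k-1}$ the receiver obtains an estimate $\hat Z$ whose error $V_0=Z_1-\hat Z$ satisfies $\|V_0\|\le\sqrt2\,\delta/b\le2\nu^{3/2}$.

The function $\varpi(z)=\pi^{-1}(1+\|z\|)^{-3}$ is a probability density on $\mathbb R^2$, and

$$|\log\varpi(z+y)-\log\varpi(z)|\le3\log(1+\|y\|).\tag{13}$$

The receiver computes

$$S=\log\int e^{\sum_{i=1}^N\xi_i(z_i)}\,\varpi(z_1-\hat Z)\prod_{i=1}^{N-1}\varpi(z_{i+1}-Fz_i)\,dz_1\cdots dz_N .$$

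By (1), the phase in block $i$ is a constant plus $\vartheta(Z_i)+\Delta_i$, where $\Delta_i$ is the response of (1), from the zero state, to the innovations of that block. So, given $A_k=a$, we have $\xi_i(Z_i+x)=f_i(x)$ with

$$f_i(x)=\big\|\Pi\big(e^{-j\vartheta(x)}\circ(aL^{-1/2}e^{j\Delta_i}+\mathbf W_i')\big)\big\|-\sqrt{2g}.$$

Here $\mathbf W_i'$ is the rotated noise, which is again white and independent of the oscillator. Substituting $z_i=Z_i+x_i$ and setting $x_0=0$ gives

$$S=\log\int e^{\sum_{i=1}^Nf_i(x_i)}\prod_{i=0}^{N-1}\varpi(x_{i+1}-Fx_i+V_i)\,dx_1\cdots dx_N.\tag{14}$$

The variable $V_0$ and the triples $(\Delta_i,V_i,\mathbf W_i')$, $1\le i\le N$, are independent, and their laws do not depend on $a$. Each $f_i(x)$ is convex in $a$. By Hölder's inequality, so are $S$ and its mean $\mu(a)$.

Let $\chi_i(x)=\|\Pi e^{j(\Delta_i-\vartheta(x))}\|^2/K\in[0,1]$. Since $f_i(x)$ is 1-Lipschitz in $\mathbf W_i'$, its conditional variance is at most one, and so

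$$-1\le\mathsf E[f_i(x)|\Delta_i]-\Big(\sqrt{2g+a^2K\chi_i(x)/L}-\sqrt{2g}\Big)\le0.\tag{15}$$

• *Slope of the mean:* At $a=0$, the $f_i$ are independent of each other and of the $V_i$, and $\mathsf Ee^{f_i(x)}\le e^{1/2}$. The product in (14) integrates to one, so $\mu(0)\le\log\mathsf Ee^S\le N/2$.

Now take $a=a_0$ and $x\in[0,1]^2$. Two samples in the same run are at distance $d\le1/(4b)$. Their values of $\vartheta(x)$ differ by at most $2bd\le1/2$. Their values of $\Delta_i$ differ by a centered variable whose variance, by (11), is at most

$$v_1d+d^2(v_2K+v_3K^3)\le3/8.$$

The quantity $\chi_i(x)$ is the average of the cosines of the resulting phase differences. Since $\cos y\ge1-y^2/2$, we have $\mathsf E\chi_i(x)\ge1/2$. By concavity, $\sqrt{2g+y\mathcal E}-\sqrt{2g}\ge y\rho$ for $y\in[0,1]$. So (15) gives $\mathsf Ef_i(x)\ge\rho/8-1$.

Restrict the integral (14) to $x_i\in[0,1]^2$ for all $i$, and apply Jensen's inequality. By (13), each factor $\varpi$ with $i\ge1$ costs $O(1)$ in expectation, and the factor with $i=0$ costs $O(1+\log\nu)=O(N)$. Therefore

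$$\mu(a_0)-\mu(0)\ge N\big(\rho/8-O(1)\big).$$

Using (12), fix $c_2$ so that $\rho\ge1$ and the right side is at least $N\rho/16$. By convexity, $\mu$ has slope at least $\kappa=N\rho/(16a_0)$ on $[a_0,2a_0]$.

• *Variance:* Fix $a\le2a_0$. Let $S^{(0)}$ be (14) with $V_0$ replaced by $0$. By (13),

$$(S-S^{(0)})^2\le9\log^2(1+2\nu^{3/2})\lesssim N.$$

For $i\ge1$, obtain $S'$ from (14) by replacing $f_i$ with $0$, and obtain $S^{(i)}$ from $S'$ by also replacing $V_i$ with $0$. Then $S^{(i)}$ does not depend on the $i$-th triple, and (13) gives $\mathsf E(S'-S^{(i)})^2\le27$.

Furthermore, $S-S'=\log\int e^{f_i(x)}\lambda(dx)$ for a random probability measure $\lambda$ that does not involve $\mathbf W_i'$. Condition on everything except $\mathbf W_i'$. By (15), the mean of $f_i(x)$ lies in $[-1,\rho]$ for every $x$. Hence

$$\mathsf Ee^{S-S'}\le e^{\rho+1/2},\qquad \mathsf Ee^{S'-S}\le\mathsf E\int e^{-f_i(x)}\lambda(dx)\le e^{3/2}.$$

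These two bounds imply $\mathsf E(S-S')^2\lesssim\rho^2$. The Efron–Stein inequality now gives $\operatorname{Var}S\lesssim N\rho^2$.

Substituting the slope and the variance into (10) yields

$$I(A_k;\mathbf Y_k,G_{k-1})\ge\tfrac12\log N-O(1)\ge\tfrac12\log\nu-O(1).\qquad∎$$
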